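# Sharp Limits of Spherical Reproducing Kernels in Compositional Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional data with many zeros can be analyzed by stretching each observation onto the unit sphere and applying a rotation-invariant kernel there. Li and Ahn (2022) construct compositional reproducing kernel Hilbert spaces (RKHS) by averaging such kernels over coordinate reflections. We determine how well this approach handles the most basic function of a composition with $d+1$ parts, the relative abundance of one part. In their degree $m$ space, its best uniform approximation error has order $\min(1,d/m)$. With the best reflection-averaged kernel of any degree or bandwidth, ridge regression needs $\exp(\Theta(d^{2/3}\log^{1/3}d))$ noiseless observations in the worst case to learn it to fixed accuracy. If spherical kernels are restricted to the first orthant without averaging, the answer is $\exp(\Theta((d\log d)^{1/5}))$. After the square root transformation, the same task needs a number of observations independent of $d$. The lower bounds come from explicit pairs of distributions with mean abundances near one and near zero, whose kernel means nearly coincide for every kernel in the class.

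## 1 Introduction

A microbiome sample records the relative abundances of many taxa, and most of these abundances are zero. Such an observation is a point of the closed simplex

$$\Delta^d=\Big\{(x_0,\dots,x_d)\in\mathbb R^{d+1}:\ x_j\ge0,\ \sum_j x_j=1\Big\}.$$

Log-ratio methods (Aitchison, 1986) are undefined at zeros. Two maps onto the first orthant of the sphere $\mathbb S^d$ avoid this difficulty: the square root $x\mapsto(\sqrt{x_j})_j$ (Scealy and Welsh, 2011), and the stretching $x\mapsto s=x/\|x\|_2$.

Li and Ahn (2022) argue for stretching, because it preserves the ratios between parts. They identify $\Delta^d$ with $\mathbb S^d/\Gamma$, where $\Gamma$ is the group of coordinate sign changes, and average zonal harmonics over $\Gamma$ to obtain compositional kernels $\omega_m$. Park et al. (2022) also use stretching, and apply spherical kernels directly on the orthant. This paper studies how far either construction can be improved by a better choice of spherical kernel.

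### 1.1 Methodological Motivation

Li and Ahn propose the kernel mean as a substitute for the ordinary mean, and prove representer theorems for regression. Two minimal requirements follow. Kernel means should distinguish populations whose mean compositions are very different, and regression should succeed when the response is simply $x_0$. In fixed dimension, polynomial approximation and universality settle both questions. As Huang et al. (2023) point out, however, universality does not guarantee good finite-sample behavior. We know of no earlier lower bound for the approximation of $x_0$ by these kernels as $d$ grows.

The closest lower bounds concern rotation-invariant kernels in general. Ghorbani et al. (2021) show that, with polynomially many uniform observations on a sphere, these kernels learn only polynomials of bounded degree. Donhauser, Wu and Yang (2021) extend this barrier to linear images of product distributions. Both works treat polynomial sample sizes, and under the uniform distribution $x_0$ is typically only of order $1/d$. Bounds that apply to arbitrary kernels (Daniely, Linial and Shalev-Shwartz, 2014; Kamath, Montasser and Srebro, 2020) cannot answer our question, since the linear kernel on $\Delta^d$ learns every abundance easily.

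### 1.2 Contributions of the Present Work

First, we find the approximation error of $x_0$ in the degree $m$ compositional RKHS, up to absolute constants and for all $d$ and $m$. It is $\min(1,d/m)$. The general Jackson theorem on spheres (Newman and Shapiro, 1964), applied with the Lipschitz constant of $x_0$, gives only $O(d^{3/2}/m)$.

Second, we construct two populations that defeat all reflection-averaged kernels at once, and two that defeat all restricted kernels. The regression lower bound holds even if the kernel and the regularization are chosen after seeing the data.

Third, we show that mixtures of Gaussian kernels attain both lower bounds. For any fixed accuracy $\epsilon<1/2$, the results are as follows.

| Map to the sphere | Spherical kernel | Logarithm of the optimal RKHS norm and of the optimal sample size |
|---|---|---|
| stretching | averaged over $\Gamma$ | $\Theta(d^{2/3}\log^{1/3}d)$ |
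| stretching | restricted to the orthant | $\Theta((d\log d)^{1/5})$ |
| square root | either | $O(1)$ |

### 1.3 Why Is Stretching Costly?

To recover an abundance from the stretched point one must divide by $\|s\|_1$. Mass that is spread over many rare taxa changes $\|s\|_1$ substantially while hardly moving $s$ in Euclidean distance. We use this twice. One block of rare taxa carries the difference between the two populations, and moment matching hides this difference from wide kernels. A second block has random support and little total mass. It keeps observations far enough apart that narrow kernels cannot generalize from one to another.

Moment matching for the absolute value goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Controlling a kernel estimator through the smallest eigenvalue of the high-degree part of its Gram matrix follows the strategy of Ghorbani et al. and Donhauser et al.

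### 1.4 Why These Exponents?

The following heuristic guides the proofs. In the RKHS of $e^{-\kappa\|s-t\|^2/2}$, an oscillation of frequency $\Omega$ has log-norm about $\Omega^2/\kappa$. Covering the region where $\|s\|_1$ is bounded by Gaussian bumps has log-cost about $\sqrt{\kappa\log d}$. The two costs balance at a value $T$ with $T^3=\Omega^2\log d$.

After reflection, $\|s\|_1$ has a corner on every coordinate hyperplane, and resolving these corners takes $\Omega\approx d$. On the orthant alone $\|s\|_1$ is linear, and the fast growth of Chebyshev polynomials near an endpoint reduces the requirement to $\Omega\approx\sqrt d/T$.

### 1.5 Structure of the Paper

- Section 2 defines the two classes of kernels and states the main theorem.
- Section 3 determines the necessary degree.
- Section 4 constructs the hard populations and proves the lower bounds.
- Section 5 constructs kernels that attain them.

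Section 6 discusses the scope of the results, and Appendix A contains the remaining proofs. Throughout, $C$ denotes an absolute constant and $C_\epsilon$ a constant depending only on $\epsilon$.

## 2 Zonal Kernels on Compositional Domains

We identify a composition $x$ with $s=x/\|x\|_2$. The abundance $x_0$ is then the restriction to the orthant of the $\Gamma$-invariant function

$$\varphi(s)=|s_0|/\|s\|_1,\qquad s\in\mathbb S^d.$$

Note that $\|s\|_1\ge1$ on the sphere.

### 2.1 Recollection of Facts on Spherical Harmonics

See Atkinson and Han (2012) for background. The space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$ has dimension

$$N_{d,\ell}=\frac{(2\ell+d-1)(\ell+d-2)!}{\ell!\,(d-1)!}.$$

Let $G_\ell=G_{d,\ell}$ be the Gegenbauer polynomial of index $(d-1)/2$, normalized by $G_\ell(1)=1$. We give $\mathcal H_\ell$ the norm $\|f\|_\ell^2=N_{d,\ell}\int f^2$, integrating against the uniform probability measure. Its reproducing kernel is then $G_\ell(s\cdot t)$. For a signed measure $\sigma$, put

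$$\|\sigma\|_\ell^2=\iint G_\ell(s\cdot t)\,d\sigma(s)\,d\sigma(t)=\sup_{\|f\|_\ell\le1}\Big(\int f\,d\sigma\Big)^2 .$$

**Definition 2.1.** A *zonal kernel* is $K(s,t)=\sum_\ell b_\ell G_\ell(s\cdot t)$ with $b_\ell\ge0$ and $\sum b_\ell=1$. For $H=\Gamma$ or $H=\{1\}$, the associated kernel on $\Delta^d$ is

$$K^H(s,t)=\frac1{|H|}\sum_{\gamma\in H}K(\gamma s,t).$$

By Schoenberg (1942), the zonal kernels are exactly the continuous rotation-invariant positive definite kernels with $K(s,s)=1$. Averaging $f\mapsto f^H$ is an orthogonal projection in the RKHS of $K$, and its range has reproducing kernel $K^H$. Odd degrees vanish when $H=\Gamma$. The kernel $\omega_m$ of Li and Ahn is a positive multiple of a $K^\Gamma$ that uses the degrees $0,2,\dots,2m$. Its RKHS consists of the $\Gamma$-invariant polynomials of degree at most $2m$.

We write $\operatorname{MMD}_{K^H}(P,Q)$ for the RKHS distance between the kernel means of $P$ and $Q$ (Gretton et al., 2012).

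The next lemma compares $G_\ell$ with a Gaussian kernel of precision

$$\kappa_\ell=G_\ell'(1)=\ell(\ell+d-1)/d .$$

Its proof, in Appendix A.1, uses classical tools from Szegő (1975).

**Lemma 2.2.** *Let $d\ge8$, $\ell\ge1$ and $\kappa=\kappa_\ell$.*

(a) *$G_\ell(1+u)\le e^{\kappa u}$ for $u\ge0$.*

(b) *$G_\ell(1-u)\ge e^{-2\kappa u}$ if $0\le u\le1/40$ and $\kappa u\le d/40$.*

(c) *$|G_\ell(t)|\le2e^{-\min(\kappa u,\,d/40)}$ if $0\le u\le1/40$ and $|t|\le1-u$.*

Averaging over $\Gamma$ can make the diagonal of a kernel exponentially small. The loss is controlled by

$$\Sigma_\kappa(z)=\sum_j\min(1,\kappa z_j^2).$$

**Lemma 2.3.** *Let $d\ge8$, let $\ell\ge2$ be even, and put $\kappa=\kappa_\ell$. If $z\in\mathbb S^d$, $v\ge0$ and $\kappa v+2\Sigma_\kappa(z)\le\min(\kappa,d)/40$, then*

$$\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}G_\ell\big((1-v)\,\gamma z\cdot z\big)\ge e^{-2\kappa v-4\Sigma_\kappa(z)}-2e^{-\min(\kappa,d)/40}.$$

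**Proof.** By evenness and Lemma 2.2(b,c), every summand is at least $-2e^{-\min(\kappa,d)/40}$. Let $I=\{j:\kappa z_j^2>1\}$. A fraction $2^{-|I|}$ of the group changes no sign in $I$. For these elements the argument of $G_\ell$ is at least $1-v-2\sum_{j\notin I}z_j^2$, and (b) applies. ∎

### 2.2 The Cost of a Relative Abundance

Given independent $X_1,\dots,X_n\sim P$, the ridge estimator $\hat f$ of $x_0$ minimizes

$$\sum_{i=1}^n\big(f(X_i)-\varphi(X_i)\big)^2+\mu\|f\|^2\tag{1}$$

over the RKHS of $K^H$. For $\mu=0$ we take the minimizer of least norm. This covers the estimators in both representer theorems of Li and Ahn.

**Definition 2.4.** Let $B_H(d,\epsilon)$ be the infimum of $\|g\|_{K^H}$ over all zonal $K$ and all $g$ with $\sup_{\Delta^d}|g-x_0|\le\epsilon$. Let $n_H(d,\epsilon)$ be the least $n$ for which some zonal $K$ and some $\mu\ge0$ give $\mathbb E\int|\hat f-x_0|\,dP\le\epsilon$ for every distribution $P$ on $\Delta^d$.

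Set

$$T_\Gamma=d^{2/3}(\log d)^{1/3},\qquad T_{\{1\}}=(d\log d)^{1/5}.$$

**Theorem 2.5.** *Fix $0<\epsilon<1/2$ and $H\in\{\Gamma,\{1\}\}$. As $d\to\infty$,*

$$\log B_H(d,\epsilon)\asymp\log n_H(d,\epsilon)\asymp T_H,$$

*with implied constants depending only on $\epsilon$.*

The proof is completed in Section 5. The range of $\epsilon$ cannot be enlarged, because the constant $1/2$ approximates $x_0$ within $1/2$.

**Remark 2.6.** After the square root transformation, $x_0=s_0^2=K^H(e_0,s)$ for $K(s,t)=(s\cdot t)^2$ and either group $H$. This function has norm one in every dimension, and inequality (6) below gives a sample size independent of $d$.

## 3 The Degree of the Compositional RKHS

We begin with two distributions of one angle that have the same low Fourier coefficients but very different mean absolute values.

**Lemma 3.1.** *Let $\alpha>0$ be smaller than an absolute constant, let $M>0$, and put $a=\alpha^2/M$. There are probability measures $\rho_0,\rho_1$ on $\mathbb R$ whose characteristic functions agree on $[-M,M]$ and which satisfy*

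$$\int|\theta|\,d\rho_0\le C\alpha^2a\le a,\qquad\int|\theta|\,d\rho_1\le2a,\qquad\rho_1\{\pm a\}\ge\tfrac12 .$$

**Proof.** Fix a real even Schwartz function $V$ whose Fourier transform equals one on $[-1,1]$. Put $V_M(y)=MV(My)$ and

$$g(y)=\tfrac12V_M(y-a)+\tfrac12V_M(y+a)-V_M(y)=\tfrac12\int_{-a}^a(a-|t|)V_M''(y+t)\,dt .$$

Then $\int g=0$ and $\int(1+M|y|)|g(y)|\,dy\le C(aM)^2=C\alpha^4$. On $[-M,M]$, the Fourier transform of $g$ equals that of $\frac12\delta_a+\frac12\delta_{-a}-\delta_0$. With $w=\int g_+=\int g_-$, take

$$\rho_0=\frac{\delta_0+g_+\,dy}{1+w},\qquad\rho_1=\frac{\frac12\delta_a+\frac12\delta_{-a}+g_-\,dy}{1+w}.\qquad∎$$

For $q\le d$, draw $\theta_1,\dots,\theta_q$ independently from $\rho_i$. Let $\nu_i$ be the law of the unit vector

$$z_0=\prod_{k=1}^q\cos\theta_k,\qquad z_j=\sin\theta_j\prod_{k<j}\cos\theta_k\quad(1\le j\le q),\tag{2}$$

whose other coordinates are zero. A polynomial of degree at most $M$ in $z$ is a trigonometric polynomial of degree at most $M$ in each angle. It therefore has the same integral under $\nu_0$ and $\nu_1$.

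Let $J=\#\{j:|\theta_j|=a\}$, and suppose $a\le1$. Since $|z_0\sin\theta_j|\le|z_j|\le|\theta_j|$, we have

$$1-\varphi(z)\le\sum_j|\theta_j|,\qquad\varphi(z)\le\frac1{1+Ja/2}.\tag{3}$$

**Theorem 3.2.** *Let $E_m$ be the least uniform error with which the degree $m$ compositional RKHS approximates $x_0$ on $\Delta^d$. For all $d,m\ge1$,*

$$C^{-1}\min(1,d/m)\le E_m\le C\min(1,d/m).$$

**Proof.** *Lower bound.* By monotonicity we may assume $m\ge d$. Use (2) with $q=d$ and $M=2m$, so that $da\le1$. By (3),

$$\int(1-\varphi)\,d\nu_0\le C\alpha^2da,\qquad\int(1-\varphi)\,d\nu_1\ge\frac a4\,\mathbb EJ\ge\frac{da}8 .$$

For a small absolute $\alpha$, the difference is at least $da/16$. Every function in the RKHS has equal integrals under the two measures, so $2E_m\ge da/16=\alpha^2d/(32m)$.

*Upper bound.* We use the Fourier representation of the Laplace kernel, familiar from Rahimi and Recht (2007). If $\zeta$ has $d+1$ independent standard Cauchy coordinates, then for $y\ge0$,

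$$e^{-y\|s\|_1}=\mathbb Ee^{iy\zeta\cdot s},\qquad\Pr(\|\zeta\|_2>R)\le(d+1)\,\mathbb E\min(1,\zeta_0^2/R^2)\le\frac{4d}R.\tag{4}$$

Let $y\le1$. Restrict the expectation to $\|\zeta\|_2\le k/6$, and replace $\cos(y\zeta\cdot s)$ by its Taylor polynomial of degree $k$. This gives a polynomial $p_{y,k}$ of degree at most $k$ that is within $24d/k+2^{-k}\le25d/k$ of $e^{-y\|s\|_1}$ on the sphere.

Assume $m\ge d$, and write $\varphi$ as a product of three bounded factors:

$$\varphi(s)=|s_0|\cdot\int_0^1e^{-y\|s\|_1}dy\cdot\sum_{j\ge0}e^{-j\|s\|_1}.$$

Each factor is within $Cd/m$ of a polynomial of degree at most $m$. For the first this is Jackson's theorem, and for the second we integrate $p_{y,m}$.

In the third factor, discard the terms with $j>m/(500d)$, which costs at most $Cd/m$. Replace each remaining term with $j\ge1$ by $(p_{1,\lfloor m/j\rfloor})^j$. The base has error at most $50dj/m\le1/10$, and hence modulus at most $1/2$. These replacements cost at most $\sum_j j2^{1-j}\cdot50dj/m\le Cd/m$.

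Multiplying the three polynomials and averaging over $\Gamma$ gives $E_{2m}\le Cd/m$. Monotonicity and $E_m\le1/2$ cover the remaining cases. ∎

## 4 Two Populations That No Zonal Kernel Separates

A degree bound leaves open the possibility that a kernel with more weight on high degrees does well. The next theorem rules this out.

**Theorem 4.1.** *Fix $0<\epsilon<1/2$ and $H\in\{\Gamma,\{1\}\}$, and write $T=T_H$. There is $c=c(\epsilon)>0$ such that, for all large $d$, there are distributions $P_0,P_1$ on $\Delta^d$ with the following properties.*

(a) *$\int x_0\,dP_0\ge1-\epsilon$ and $\int x_0\,dP_1\le\epsilon$.*

(b) *$\operatorname{MMD}_{K^H}(P_0,P_1)\le e^{-cT}$ for every zonal $K$. If $H=\Gamma$, the two kernel means for $\omega_m$ are equal whenever $m\le cd$.*

(c) *Draw $n\le e^{cT}$ independent points $X_i$ from $P=(P_0+P_1)/2$. With probability at least $1-e^{-cT}$, the bound*

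$$\int|f-x_0|\,dP\ge\tfrac12-\epsilon$$

*holds simultaneously for all zonal $K$ and all $f=\sum_ic_iK^H(X_i,\cdot)$ with $\max_i|f(X_i)|\le e^{cT}$.*

The fitted values of (1) have Euclidean norm at most $\sqrt n$, so (c) applies to every $\mu\ge0$. It also applies to any other estimator of representer form with bounded fitted values, and it does not depend on how the kernel is normalized.

### 4.1 The Construction

Fix a small $\alpha>0$. A constant $c_*=c_*(\alpha)\in(0,1)$ is chosen below, and $d$ is assumed large in terms of both. Put

$$q=\Big\lfloor\frac d{1000}\Big\rfloor,\quad r=\Big\lfloor\frac{c_*T}{\log d}\Big\rfloor,\quad\tau=r\log d,\quad\eta=\frac\alpha{\sqrt r},\quad\kappa_*=\frac{64\tau}{\eta^2}.$$

Thus $r\to\infty$, $r\le d^{2/3}$ and $\tau\sim c_*T=o(d)$.

For a unit vector $z$ supported on $\{0,\dots,q\}$ and an $r$-element set $S\subset\{q+1,\dots,2q\}$, define

$$s(z,S)=\sqrt{1-\eta^2}\,z+\frac\eta{\sqrt r}\mathbf 1_S\in\mathbb S^d .$$

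The second term has $\ell_1$ norm $\alpha$.

Call two sets $S,S'$ *far* if $|S\cap S'|\le r/2$. For far sets, $|\gamma s(z,S)\cdot s(z',S')|\le1-\eta^2/2$ for all $\gamma,z,z'$. For fixed $S'$ and uniformly random $S$, a union bound gives

$$\Pr(S,S'\text{ are not far})\le2^r(r/q)^{r/2}\le e^{-\tau/7}.\tag{5}$$

**Proposition 4.2.** *For a suitable $c_*$ there are laws $\nu_0,\nu_1$ of $z$, supported on the first orthant if $H=\{1\}$, such that the following hold for every $S$. Here $\sigma_S$ is the image of $\nu_1-\nu_0$ under $z\mapsto s(z,S)$.*

- **H1.** *The mean of $\varphi(s(z,S))$ is at least $1-C\alpha$ under $\nu_0$ and at most $C\alpha$ under $\nu_1$.*
- **H2.** *$\sigma_S$ annihilates polynomials of degree at most $M$, where $M=\alpha^3q$ if $H=\Gamma$ and $M=2r$ if $H=\{1\}$.*
- **H3.** *$\|\sigma_S\|_\ell\le e^{-300\tau}$ whenever $\kappa_\ell\le\kappa_*$.*
- **H4.** *If $H=\Gamma$, then $\nu_i\{\Sigma_{\kappa_*}(z)>\tau\}\le e^{-\tau/2}$ for $i=0,1$.*

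**Proof.** We treat $H=\Gamma$ here and $H=\{1\}$ in Appendix A.2. Use (2) with $M=\alpha^3q$, so that $qa=1/\alpha$. Property H2 was noted after (2).

Under $\nu_0$ we have $1-\varphi(s)\le\alpha+\sum_j|\theta_j|$, which has mean at most $C\alpha$. Under $\nu_1$ we have $J\ge q/4$ with probability at least $1-e^{-q/8}$, and then $\varphi(s)\le\varphi(z)\le8\alpha$ by (3). This proves H1.

For H3, replace $\rho_0$ by $\rho_1$ one angle at a time. This writes $\sigma_S$ as a sum of $q$ averages of images of $\rho_1-\rho_0$, each obtained by holding all other angles fixed. When one angle varies, $s$ runs over a circle with

$$s(\theta)\cdot s(\theta')=1-v+v\cos(\theta-\theta')$$

for some $v\in[0,1]$. By positive definiteness,

$$G_\ell(1-v+v\cos\theta)=\sum_kp_ke^{ik\theta},\qquad p_k=p_{-k}\ge0 .$$

Evaluating at an imaginary angle and using Lemma 2.2(a), we obtain $\sum_kp_ke^{ky}\le e^{\kappa_*y^2}$ for $0\le y\le1$. Take $y=M/(2\kappa_*)$, which tends to zero. Since $\hat\rho_0=\hat\rho_1$ on $[-M,M]$, the squared norm of each image is

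$$\sum_kp_k|\hat\rho_1(k)-\hat\rho_0(k)|^2\le8\sum_{k>M}p_k\le8e^{-M^2/(4\kappa_*)}.$$

For $c_*$ small enough,

$$\frac{M^2}{4\kappa_*\tau}=\frac{\alpha^8q^2}{256\,r^3\log^2d}\ge700 .$$

Hence $\|\sigma_S\|_\ell\le3qe^{-350\tau}\le e^{-300\tau}$.

Finally, $\Sigma_{\kappa_*}(z)\le1+U$, where $U=\sum_j\min(1,\kappa_*\theta_j^2)$. The summands are independent and lie in $[0,1]$, and

$$\mathbb EU\le2qa\sqrt{\kappa_*}=16\alpha^{-2}r\sqrt{\log d}=o(\tau).$$

So $\mathbb Ee^U\le e^{2\mathbb EU}=e^{o(\tau)}$, and Markov's inequality gives H4. ∎

### 4.2 Gram Matrices in a Single Eigenspace

Call a sample $X_i=s(z_i,S_i)$ *good* if the $S_i$ are pairwise far and, when $H=\Gamma$, every $\Sigma_{\kappa_*}(z_i)$ is at most $\tau$. Write $G_\ell^H$ for the $H$-average of the kernel $G_\ell(s\cdot t)$.

**Lemma 4.3.** *Consider a good sample of size $n\le e^\tau$. Let $\ell>M$, with $\ell$ even if $H=\Gamma$. There is $\beta_\ell>0$ such that*

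$$\sum_{i,j}c_ic_jG^H_\ell(X_i,X_j)\ge\beta_\ell\max_ic_i^2,\qquad\Big|\int G_\ell^H(X_i,\cdot)\,d\sigma_S\Big|\le e^{-\tau}\beta_\ell$$

*for all real $c_1,\dots,c_n$, all $i$, and every $S$ that is far from $S_1,\dots,S_n$.*

**Proof.** *Narrow kernels.* Suppose $\kappa=\kappa_\ell>\kappa_*$, and put $E=\min(\kappa\eta^2/2,d/40)$. Then $32\tau\le E\le\min(\kappa,d)/40$. By Lemma 2.2(c), the off-diagonal Gram entries have modulus at most $2e^{-E}$, and the integrals in the statement have modulus at most $4e^{-E}$.

If $H=\{1\}$, the diagonal entries equal one. If $H=\Gamma$, we have both

$$\Sigma_\kappa(X_i)\le\frac\kappa{\kappa_*}\tau+r\le\frac{\kappa\eta^2}{32}\qquad\text{and}\qquad\Sigma_\kappa(X_i)\le1+q+r\le\frac d{640}.$$

Thus $\Sigma_\kappa(X_i)\le E/16$, and by Lemma 2.3 the diagonal entries are at least $e^{-E/4}-2e^{-E}$. In both cases the smallest eigenvalue is at least $e^{-E/4}-2ne^{-E}\ge e^{-E/2}$. Take $\beta_\ell=e^{-E/2}$.

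*Wide kernels.* Suppose $\kappa_\ell\le\kappa_*$. We construct harmonics that isolate the sample points. Put

$$Y_i(t)=\prod_{j\in S_i}(t_j^2-t_{j+q}^2),\qquad h_i(t)=Y_i(t)\,G_{d+4r,\ell-2r}(z_i\cdot t).$$

The factor $Y_i$ is a $\Gamma$-invariant homogeneous harmonic polynomial of degree $2r$ on $z_i^\perp$. By the standard separation of variables for spherical harmonics, $h_i\in\mathcal H_\ell$.

With $u=z_i\cdot t$, we have $|Y_i(t)|\le(1-u^2)^r$. The density of $u$ is proportional to $(1-u^2)^{d/2-1}$, with a normalizing constant that increases in $d$. Hence $\int h_i^2\le1/N_{d+4r,\ell-2r}$. Applying

$$\frac{N_{d,\ell}}{N_{d+2,\ell-1}}=\frac{d(d+1)}{\ell(\ell+d-1)}\le d+1$$

a total of $2r$ times gives $\|h_i\|_\ell^2\le(2d)^{2r}\le e^{3\tau}$.

For $j\ne i$ we have $Y_i(X_j)=0$, so $h_i^H(X_j)=0$. Also $Y_i(X_i)=(\alpha/r)^{2r}\ge e^{-2\tau}$. The other factor of $h_i^H(X_i)$ is the $H$-average of

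$$G_{d+4r,\ell-2r}\big((1-v)\,\gamma z_i\cdot z_i\big),\qquad v=1-\sqrt{1-\eta^2}\le\eta^2 .$$

The precision $\kappa'$ of this polynomial satisfies $\ell-2r\le\kappa'\le\kappa_\ell$, so $\kappa'v\le64\tau$.

If $H=\{1\}$, the factor is at least $e^{-128\tau}$ by Lemma 2.2(b). If $H=\Gamma$, then $\Sigma_{\kappa'}(z_i)\le\tau$ and $\kappa'\ge M-2r$, where $(M-2r)/\tau\to\infty$. Lemma 2.3, applied in dimension $d+4r$ with $z_i$ padded by zeros, bounds the factor below by $\frac12e^{-132\tau}$. In both cases $h_i^H(X_i)\ge e^{-135\tau}$.

The inner product of $h_i$ with $\sum_jc_jG_\ell^H(X_j,\cdot)$ equals $c_ih_i^H(X_i)$. The Cauchy–Schwarz inequality gives the first claim with $\beta_\ell=e^{-273\tau}$. The second follows from H3, since $\|G_\ell^H(X_i,\cdot)\|_\ell\le1$. ∎

### 4.3 Proof of Theorem 4.1

Draw $z\sim\nu_i$ and an independent uniform $S$. Let $P_i$ be the law of the composition $(|s_j|/\|s\|_1)_j$, where $s=s(z,S)$. Its stretched image lies in the $H$-orbit of $s$, so we may compute with $s$ itself. For $\alpha$ small in terms of $\epsilon$, H1 gives (a). Choose $c$ so that $cT\le\tau/30$ and, if $H=\Gamma$, $2cd\le M$.

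For (b), let $\sigma=\mathbb E_S\sigma_S$. If $\kappa_\ell\le\kappa_*$, then $\|\sigma\|_\ell\le e^{-300\tau}$ by H3. Otherwise, Lemma 2.2(c) and (5) give

$$\|\sigma\|_\ell^2\le4(2e^{-32\tau}+e^{-\tau/7}).$$

Since averaging is a projection, $\operatorname{MMD}_{K^H}^2\le\sum_\ell b_\ell\|\sigma\|_\ell^2$, which proves the bound. The statement about $\omega_m$ follows from H2.

For (c), H4 and (5) show that the sample is good except with probability at most $n^2e^{-\tau/7}+ne^{-\tau/2}\le e^{-cT}$. Fix a good sample, and any $K$ and $f$ as in the statement. Let $A=\max_i|c_i|$, and let $\beta=\sum b_\ell\beta_\ell$, summed over the degrees in Lemma 4.3. Then

$$A^2\beta\le\sum_{i,j}c_ic_jK^H(X_i,X_j)=\sum_ic_if(X_i)\le nAe^{cT}.$$

Let $S$ be far from all the $S_i$. Degrees at most $M$ do not contribute to $\int f\,d\sigma_S$, so

$$\Big|\int f\,d\sigma_S\Big|\le nA\beta e^{-\tau}\le n^2e^{cT-\tau}\le e^{-\tau/2}.$$

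On the other hand, $|\int\varphi\,d\sigma_S|\ge1-C\alpha$. Conditionally on such an $S$, the mean of $|f-\varphi|$ under $P$ is therefore at least $\frac12(1-C\alpha-e^{-\tau/2})$. These sets $S$ have probability at least $1-ne^{-\tau/7}$, and (c) follows. ∎

## 5 Kernels Attaining the Lower Bounds

Since $\varphi\le1/\|s\|_1$, an approximation of $\varphi$ may be cut off where $\|s\|_1$ is large. The main step is to build a cutoff of small norm.

**Lemma 5.1.** *Let $d$ be large and $\Lambda=16\log(d+1)$. Let $\Lambda\le T\le d$, put $\kappa=T^2/\Lambda$, and let $N\ge T$ be an integer. Define the zonal kernel*

$$K(s,t)=\frac1{N+1}\sum_{k=N}^{2N}\exp\Big(-\Big(1+\frac{k\kappa}N\Big)\frac{\|s-t\|_2^2}2\Big).$$

*There is a function $\Psi:\mathbb S^d\to[0,1]$ such that:*

(a) *$1-\Psi(s)\le8T\|s\|_1/N$;*

(b) *if $\kappa\le d$, then $\Psi(s)\le e^{-N}$ whenever $\|s\|_1>Z:=5\sqrt{N(d+1)/\kappa}$;*

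(c) *$\|\Psi(s)e^{i\xi\cdot s}\|_K\le\exp(3N+\|\xi\|_2^2/\kappa)$ for every $\xi\in\mathbb R^{d+1}$, in the complexified RKHS.*

The proof, in Appendix A.3, writes $\Psi$ as a linear combination of $N+1$ product functions.

**Theorem 5.2.** *Fix $0<\epsilon<1/2$ and $H\in\{\Gamma,\{1\}\}$. For large $d$ there is a mixture $K$ of Gaussian kernels and a function $g$ with*

$$\sup_{\Delta^d}|g-x_0|\le\epsilon,\qquad\|g\|_{K^H}\le e^{C_\epsilon T_H}.$$

*Consequently, for all distributions $P,Q$ on $\Delta^d$,*

$$\Big|\int x_0\,dP-\int x_0\,dQ\Big|\le2\epsilon+e^{C_\epsilon T_H}\operatorname{MMD}_{K^H}(P,Q).$$

**Proof.** It suffices to reach error $C\epsilon$. Apply Lemma 5.1 with $T=T_H$ and $N=\lceil AT\rceil$, where $A=A(\epsilon)\ge8/\epsilon$. By (a), $\varphi\cdot(1-\Psi)\le\epsilon$ everywhere. Fix a real trigonometric polynomial $p$, depending only on $\epsilon$, that is within $\epsilon$ of $|u|$ on $[-1,1]$.

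*Averaged kernels.* On the sphere, $1/\|s\|_1$ is within $\epsilon$ of $\int_0^{\log(1/\epsilon)}e^{-y\|s\|_1}dy$. Insert (4), discard the event $\|\zeta\|_2>C_\epsilon d$, and multiply by $p(s_0)$. We obtain a real function

$$F(s)=\int e^{i\xi\cdot s}\,d\Xi(\xi)$$

within $C\epsilon$ of $\varphi$, where $\Xi$ has total variation at most $C_\epsilon$ and is supported in $\|\xi\|_2\le C_\epsilon d$. The function $g=(\Psi F)^\Gamma$ is then within $C\epsilon$ of $\varphi$. By (c) and $T^3=d^2\log d$,

$$\log\|g\|\le C_\epsilon+3N+C_\epsilon d^2\Lambda/T^2\le C_\epsilon T .$$

*Restricted kernels.* Now $T^5=d\log d$, so $\kappa\le d$ and $25N\le Z^2\le CNT^3$. Put $L=\lceil2\sqrt{Z/\epsilon}\rceil$. Then $L\le C\epsilon^{-1/2}N^{1/4}T^{3/4}$, so we may choose $A$ large enough that $L\le N/6$.

Let $\mathrm{Ch}_L$ be the Chebyshev polynomial of degree $L$. Put $v_0=1/(2Z)$ and

$$Q(v)=\frac1{Zv}\Big(1-\frac{\mathrm{Ch}_L(1+v_0-v)}{\mathrm{Ch}_L(1+v_0)}\Big).$$

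This is a polynomial of degree $L-1$. Since $\mathrm{Ch}_L(1+v_0)\ge L^2v_0$, it is within $4Z/L^2\le\epsilon$ of $1/(Zv)$ on $[v_0,1]$. Hence

$$|Q(\sin(y/Z))-1/y|\le\epsilon+1/Z\qquad(1\le y\le Z).$$

By the mean value theorem, $|Q|\le\mathrm{Ch}_L'(3)\le L6^L$ on $[-1,1]$. The Fourier coefficients of $Q(\sin\theta)$ therefore have absolute sum at most $2L^26^L\le e^{3L}$. Define

$$g(s)=\Psi(s)\,p(s_0)\,Q\Big(\sin\frac{s_0+\dots+s_d}Z\Big).$$

On the orthant, $\sum_js_j=\|s\|_1$. If $\|s\|_1\le Z$, then $|g-\varphi|\le C\epsilon$. If $\|s\|_1>Z$, then (b) gives $|g|\le2e^{3L-N}\le\epsilon$, and $\varphi\le1/Z\le\epsilon$. Every frequency $\xi$ multiplying $\Psi$ satisfies

$$\frac{\|\xi\|_2^2}\kappa\le\frac{2(d+1)L^2}{Z^2\kappa}+C_\epsilon=\frac{2L^2}{25N}+C_\epsilon .$$

So (c) gives $\log\|g\|\le C_\epsilon T$. ∎

**Proof of Theorem 2.5.** For the lower bounds, apply Theorem 4.1 with $\epsilon'=(1/2-\epsilon)/2$. If $g$ approximates $x_0$ within $\epsilon$, its means under $P_0$ and $P_1$ differ by at least $2\epsilon'$. Part (b) then gives $\|g\|\ge2\epsilon'e^{cT}$. For $n\le e^{cT}$, part (c) bounds the expected error of (1) below by $(1-e^{-cT})(1/2-\epsilon')>\epsilon$.

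Theorem 5.2 gives the upper bound on $B_H$. To bound $n_H$, let $g$ have uniform error at most $\epsilon/4$ and norm at most $B$, and take $\mu=n\epsilon^2/(16B^2)$. Comparing $\hat f$ with $g$ in (1) shows that $\|\hat f\|\le\sqrt2B$ and that the mean absolute training error is at most $\epsilon/2$.

For a kernel bounded by one, the RKHS ball of radius $R$ has Rademacher complexity at most $R/\sqrt n$. Symmetrization and contraction (Bartlett and Mendelson, 2002) yield

$$\mathbb E\int|\hat f-x_0|\,dP\le\frac\epsilon2+\frac{CB}{\sqrt n}.\tag{6}$$

Thus $n=\lceil(2CB/\epsilon)^2\rceil$ observations suffice. ∎

## 6 Discussion

Stretching and the square root map have the same image and both accommodate zeros, but they lead to very different kernel methods in high dimension. After stretching, no rotation-invariant kernel learns a single abundance from polynomially many observations in the worst case. Averaging over reflections has an additional cost, raising the power of $d$ in the exponent from $1/5$ to $2/3$.

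These are asymptotic worst-case statements. The constants in our proofs are far from optimal, and the theorems give no numerical prediction for a particular data set. The hard populations do have the features that motivate the construction of Li and Ahn, namely many taxa and many zeros. The obstruction is also easy to remove for abundances themselves. Adding the linear kernel $x\cdot y$ on the simplex, which is not zonal in the stretched coordinates, gives every $x_j$ norm at most one.

Two questions remain open: the sharp dependence on $\epsilon$ in Theorem 2.5, and the corresponding exponents for power transformations between the square root and stretching.

## A Supplementary Proofs

### A.1 Proof of the Gegenbauer Bounds in Lemma 2.2

Let $1>t_1>\dots>t_\ell$ be the roots of $G_\ell$. Then

$$G_\ell(1+u)=\prod_i\Big(1+\frac u{1-t_i}\Big),\qquad\sum_i\frac1{1-t_i}=\kappa,$$

which gives (a).

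The roots are the eigenvalues of the Jacobi matrix. It has zero diagonal, and its off-diagonal entries $o_j$, for $1\le j<\ell$, satisfy

$$4o_j^2=\frac{j(j+d-2)}{j(j+d-2)+(d-1)(d-3)/4}\le\frac{d\kappa}{d\kappa+d^2/8}.$$

Bounding the largest eigenvalue by the largest row sum gives $1-t_1^2\ge d/(8\kappa+d)$. Therefore $1-t_1\ge\frac1{18}\min(1,d/\kappa)$.

Under the hypotheses of (b), every ratio $u/(1-t_i)$ is thus at most $1/2$. It follows that

$$e^{-2\kappa u}\le G_\ell(1-u)\le e^{-\kappa u},\qquad0\le\frac{G_\ell'(1-u)}{G_\ell(1-u)}\le2\kappa .$$

This proves (b).

For (c), decrease $u$ if necessary so that $\kappa u\le d/40$. Consider Sonin's function

$$W(t)=G_\ell(t)^2+\frac{(1-t^2)G_\ell'(t)^2}{d\kappa}.$$

It is even. The equation $(1-t^2)G_\ell''-d\,tG_\ell'+d\kappa G_\ell=0$ gives $W'(t)=2(d-1)tG_\ell'(t)^2/(d\kappa)$, which is nonnegative on $[0,1]$. For $|t|\le1-u$ we conclude that

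$$G_\ell(t)^2\le W(1-u)\le e^{-2\kappa u}(1+8\kappa u/d)\le2e^{-2\kappa u}.\qquad∎$$

### A.2 Proof of Proposition 4.2 for Restricted Kernels

Both measures lie on the arc

$$z(y)=\frac{(1-y^2)e_0+2y\,q^{-1/2}\mathbf 1_{\{1,\dots,q\}}}{1+y^2},\qquad0\le y\le1 .$$

Write $s(y)=s(z(y),S)$, and put

$$L=\lceil300\tau\rceil,\qquad a=\frac1{\alpha\sqrt q},\qquad b=\frac{aL^2}\alpha .$$

Since $rb^2=rL^4/(\alpha^4q)\le Cc_*^5/\alpha^4$, we can choose $c_*$ so that $rb^2\le\alpha^2/40000$.

Let $y_0,\dots,y_L$ be the Chebyshev extreme points of $[a,a+b]\subset[0,2b]$. Lagrange interpolation gives weights with $p(0)=\sum_iw_ip(y_i)$ for every polynomial $p$ of degree at most $L$. The weights alternate in sign, so

$$\sum_i|w_i|=\mathrm{Ch}_L(1+2a/b)\le e^{2L^2a/b}=e^{2\alpha}.$$

The inequality follows from the product argument used for Lemma 2.2(a).

Put $w_i'=(1+y_i^2)^{2r}w_i$. If $f$ is a polynomial of degree at most $2r$, then

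$$\Phi(y)=(1+y^2)^{2r}f(s(y))$$

is a polynomial of degree at most $4r\le L$. Hence $f(s(0))=\sum_iw_i'f(s(y_i))$, and in particular $\sum_iw_i'=1$. Let $W=\sum_i(w_i')_+$, so that $1\le W\le e^{2\alpha+8rb^2}\le e^{3\alpha}$. Define

$$\nu_0=\frac1W\Big(\delta_{z(0)}+\sum_i(w_i')_-\delta_{z(y_i)}\Big),\qquad\nu_1=\frac1W\sum_i(w_i')_+\delta_{z(y_i)}.$$

These are probability measures satisfying H2.

Under $\nu_0$ we have $y=0$ with probability at least $e^{-3\alpha}$, and then $\varphi\ge1-\alpha$. Under $\nu_1$ we have $y\ge a$, so $\varphi\le1/(2y\sqrt q)\le\alpha/2$. This proves H1.

For H3, let $\kappa_\ell\le\kappa_*$ and let $f\in\mathcal H_\ell$ have $\|f\|_\ell\le1$. For complex $y$ with $|y|\le R:=8b\le1/2$,

$$1\le s(y)\cdot\overline{s(y)}=1+(1-\eta^2)\frac{8(\operatorname{Im}y)^2}{|1+y^2|^2}\le1+16R^2 .$$

For a real orthonormal basis $(f_k)$ of $\mathcal H_\ell$, the identity $\sum_kf_k(s(y))f_k(s(y'))=G_\ell(s(y)\cdot s(y'))$ is rational in $y$ and $y'$. It therefore holds for $y'=\bar y$. By the Cauchy–Schwarz inequality and Lemma 2.2(a), $|f(s(y))|\le e^{8\kappa_*R^2}$.

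Form $\Phi$ from this $f$ as above. It is analytic on the disk $|y|\le R$, where

$$|\Phi|\le e^{(2r+8\kappa_*)R^2}\le e^{9\kappa_*R^2}\le e^\tau .$$

The nodes lie in $|y|\le R/4$, so at each node the Taylor remainder of $\Phi$ after degree $L$ is at most $4^{-L}e^\tau$. The interpolation identity cancels the Taylor polynomial, leaving

$$\Big|\int f\,d\sigma_S\Big|=\frac1W\Big|\sum_iw_i\Phi(y_i)-\Phi(0)\Big|\le e^{2\alpha}4^{-L}e^\tau\le e^{-300\tau}.\qquad∎$$

### A.3 Proof of the Cutoff Construction in Lemma 5.1

Let $D=d+1$ and $b=\sqrt{\Lambda/\kappa}$. Put $\chi(u)=\Pr(|u+\zeta|\le b)$, where $\zeta\sim\mathcal N(0,2/\kappa)$. Given $s$, let $W=\sum_jW_j$, where the $W_j$ are independent and

$$W_j=\begin{cases}\kappa s_j^2/2&\text{with probability }\chi(s_j),\\ \Lambda&\text{otherwise.}\end{cases}$$

Define

$$h(w)=\Pr\big(\mathrm{Bin}(2N,e^{-w/N})\ge N\big),\qquad\Psi(s)=\mathbb Eh(W).$$

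Markov's inequality, a union bound and binomial expansion give, respectively,

$$1-h(w)\le\frac{2w}N,\qquad h(w)\le4^Ne^{-w},\qquad h(w)=\sum_{k=N}^{2N}h_ke^{-kw/N}\ \text{ with }\sum_k|h_k|\le9^N .$$

**Part (a).** We have $|u|\chi(u)\le2b$. This is clear for $|u|\le2b$, and otherwise follows from $\chi(u)\le\Pr(|\zeta|\ge|u|/2)\le2\sqrt{2/\kappa}/|u|$.

For $|u|\le b/2$ we have $1-\chi(u)\le e^{-\kappa b^2/16}=1/D$. Hence $1-\chi(u)\le1/D+2|u|/b$ for all $u$. Since $\kappa b=\Lambda/b=T$, these bounds give

$$\mathbb EW\le3T\|s\|_1+\Lambda\le4T\|s\|_1,$$

and (a) follows.

**Part (b).** Let $U=\sum_j\min(\kappa s_j^2,\Lambda)$. Then

$$\Psi(s)\le4^N\prod_j\big(e^{-\kappa s_j^2/2}+e^{-\Lambda}\big)\le4^N(1+e^{-\Lambda/2})^De^{-U/2}.$$

This is at most $e^{-N}$ if $U\ge6N$. If $U<6N$, then fewer than $6N/\Lambda$ coordinates have $\kappa s_j^2>\Lambda$, and the squares of the other coordinates sum to at most $6N/\kappa$. In that case

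$$\|s\|_1\le\sqrt{6N/\Lambda}+\sqrt{6ND/\kappa}\le Z .$$

**Part (c).** For $\lambda\in[1,2]$ we have $\mathbb Ee^{-\lambda W}=\prod_j\phi_\lambda(s_j)$, where

$$\phi_\lambda(u)=\chi(u)e^{-\lambda\kappa u^2/2}+(1-\chi(u))e^{-\lambda\Lambda}.$$

Put $A=1+\lambda\kappa$, and work in the RKHS of $e^{-A(u-u')^2/2}$ on $\mathbb R$. The Fourier formula for its norm gives, for $0<\beta<2A$,

$$\big\|e^{-\beta(u-y)^2/2+i\xi u}\big\|^2=\frac A{\sqrt{\beta(2A-\beta)}}\,e^{\xi^2/(2A-\beta)}.$$

The norm is thus at most $e^{\xi^2/\kappa}$ for $\beta=A$, and at most $2e^{\xi^2/\kappa}$ for $A/4\le\beta\le3A/2$. Now write

$$\phi_\lambda(u)e^{-u^2/2}=e^{-Au^2/2}+\sqrt{\frac\kappa{4\pi}}\int_{|y|>b}e^{-\kappa(u-y)^2/4}\Big(e^{-\lambda\Lambda-u^2/2}-e^{-Au^2/2}\Big)dy .$$

The integrand is a difference of two Gaussians in $u$. Their precisions are $1+\kappa/2$ and $A+\kappa/2$, both in $[A/4,3A/2]$. Their heights are at most $e^{-\Lambda-y^2/4}$ and $e^{-\kappa y^2/6}$. Integrating in $y$ gives

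$$\big\|\phi_\lambda(u)e^{-u^2/2+i\xi u}\big\|\le\big(1+2\sqrt\kappa\,e^{-\Lambda}+3e^{-\Lambda/6}\big)e^{\xi^2/\kappa}\le(1+1/D)\,e^{\xi^2/\kappa}.$$

Norms multiply under tensor products and do not increase under restriction (Aronszajn, 1950). On the sphere, $\prod_je^{-s_j^2/2}=e^{-1/2}$. Hence $e^{i\xi\cdot s}\,\mathbb Ee^{-\lambda W}$ has norm at most $5e^{\|\xi\|_2^2/\kappa}$ for the kernel $e^{-A\|s-t\|_2^2/2}$ on $\mathbb S^d$.

For $\lambda=k/N$, this kernel occurs in $K$ with weight $1/(N+1)$. Summing over $k$,

$$\|\Psi e^{i\xi\cdot s}\|_K\le5\sqrt{N+1}\;9^Ne^{\|\xi\|_2^2/\kappa}\le e^{3N+\|\xi\|_2^2/\kappa}.\qquad∎$$
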